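# MINIMAX RATES FOR INDIVIDUALIZED TREATMENT RULES IN A FUNCTIONAL LINEAR MODEL WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images and curves are often recorded in routine care, where they also influence which treatment is given. We determine what the absence of randomization costs when an individualized treatment rule is learned from such data in a functional linear model. The propensity score and the covariance are unknown. We assume a fourth moment condition, overlap of second moments, a capacity condition with exponent $\alpha\ge1/2$, and source conditions with exponents $0<\nu\le\theta\le1/2$ for the main effect and the treatment contrast. For a kernel of infinite rank, the minimax rate of the squared prediction error of the contrast is
$$n^{-4\alpha\theta/(4\alpha\theta+1)}+(n^{\alpha}\log n)^{-4\nu},$$
logarithm included. A polynomial-time estimator, tuned with the parameters of the class, attains it. The first term is the rate of a randomized trial, so observational data match a trial exactly when $\nu\ge\theta/(4\alpha\theta+1)$. Below this threshold we also find the minimax regret for every finite margin exponent. Under pointwise positivity the threshold is the same, and the prediction rate is determined up to a factor $\log n$.

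*Key words and phrases.* Learning theory, individualized treatment rules, functional data, confounding, reproducing kernel Hilbert space, minimax rates.

## 1. Introduction

An individualized treatment rule (ITR) chooses a treatment from the characteristics of a patient. For functional characteristics such as brain images, Fan, Lv and Shi [8] combined D-learning [20] with regularization in a reproducing kernel Hilbert space (RKHS). Their method needs no smoothness of the main effect of the predictor, because randomization turns that effect into noise. When the physician looks at the image before prescribing, the main effect becomes a source of bias. This paper determines when that bias can be removed at no cost in the rate, and how much of it must remain otherwise.

Let $\mathcal T$ be a compact subset of a Euclidean space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. We observe $n$ independent copies $(x_i,a_i,y_i)$ of $(X,A,Y)\in L^2(\mathcal T)\times\{-1,1\}\times\mathbb R$, whose distribution $\rho$ satisfies
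$$Y=\langle\mu_0,X\rangle+A\langle\beta_0,X\rangle+\epsilon,\qquad \mathbb E[\epsilon\mid X,A]=0.\tag{1}$$
No model is imposed on the propensity score $\mathbb P(A=1\mid X)$. The contrast is $\eta_0=\langle\beta_0,\cdot\rangle$. In the absence of unmeasured confounding, the best rule is $\operatorname{sign}\eta_0$, and a rule $f$ with values in $\{-1,1\}$ loses the expected outcome
$$\mathcal R(f)=\mathbb E\big[|\eta_0(X)|-f(X)\eta_0(X)\big].$$
We study this regret and the prediction error $\|\hat\eta-\eta_0\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

Let $K$ be a continuous positive semi-definite kernel on $\mathcal T$, with RKHS $H_K$ and integral operator $L_K$. The estimator of [8] is $\langle\hat\beta,\cdot\rangle$ with
$$\hat\beta=\arg\min_{\beta\in H_K}\Big\{\frac1n\sum_{i=1}^n(\langle\beta,x_i\rangle-a_iy_i)^2+\lambda\|\beta\|_K^2\Big\}.\tag{2}$$
It relies on $\mathbb E[AY\mid X]=\eta_0(X)$, which fails under confounding. Put $L_C=\mathbb E[X\otimes X]$ and
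$$T_0=L_K^{1/2}L_CL_K^{1/2},\qquad T_1=L_C^{1/2}L_KL_C^{1/2},\qquad \mathcal N(\lambda)=\operatorname{Tr}\big(T_0(T_0+\lambda)^{-1}\big).$$

**Assumption 1.** $\mathbb E\|X\|^2<\infty$, $\mathbb E\epsilon^4\le c_1$, and $\mathbb E\langle X,f\rangle^4\le c_2(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in L^2(\mathcal T)$.

**Assumption 2.** For some $\kappa>0$, $\mathbb E[\mathbf 1\{A=a\}\langle X,f\rangle^2]\ge\kappa\,\mathbb E\langle X,f\rangle^2$ for $a=\pm1$ and all $f\in L^2(\mathcal T)$.

**Assumption 3.** $L_C^{1/2}\beta_0=T_1^\theta g_0$ and $L_C^{1/2}\mu_0=T_1^\nu g_1$, where $0<\nu\le\theta\le1/2$ and $\|g_0\|,\|g_1\|\le c_0$.

**Assumption 4.** $\mathcal N(\lambda)\le c_3\lambda^{-1/(2\alpha)}$ for all $\lambda>0$, where $\alpha\ge1/2$.

Assumptions 1, 3 and 4 are of the kind used in [8, 16], with a second exponent $\nu$ for the main effect. Assumption 2 replaces randomization. It follows from *pointwise positivity*, $\kappa\le\mathbb P(A=1\mid X)\le1-\kappa$.

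Let $\mathcal P$ be the class of distributions satisfying (1) and Assumptions 1–4. Constants $c,C>0$ depend only on the parameters of the class and may change from line to line. All statements are for sufficiently large $n$. We use the following terms for a loss and a class of distributions.

- A rate $r$ is *attained* if some estimator has loss at most $Cr/\delta^2$ with confidence $1-\delta-e^{-cn}$, for every $0<\delta<1$ and every distribution in the class.
- It is a *lower bound* if every estimator has loss at least $cr$ with probability at least $1/4$, for some distribution in the class.
- It is the *minimax rate* if both hold.

Define
$$\nu_*=\frac{\theta}{4\alpha\theta+1},\qquad r_n=n^{-4\alpha\nu_*}+(n^\alpha\log n)^{-4\nu}.\tag{3}$$

**Theorem 1.1.** *Suppose that $L_K$ has infinite rank, $c_2\ge9$ and $\kappa<1/2$. For the prediction error the following hold.*

*(i) The minimax rate on $\mathcal P$ is $r_n$. It is attained by the estimator of Section 2, which takes $O(n^3)$ operations given the matrix $(\langle x_i,L_Kx_j\rangle)_{i,j}$.*

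*(ii) On the subclass where $A$ is a fair sign independent of $X$, the minimax rate is $n^{-4\alpha\nu_*}$, attained by (2).*

*(iii) On the subclass with pointwise positivity, $r_n$ is attained and $n^{-4\alpha\nu_*}+(n^\alpha\log n)^{-4\nu}/\log n$ is a lower bound.*

The three conditions in the theorem are used only for the lower bounds. Under either notion of overlap, randomization does not improve the rate if $\nu\ge\nu_*$, and improves it by a power of $n$ if $\nu<\nu_*$.

One might hope that the sign of $\eta_0$ is less sensitive to confounding than its size, at least under a margin condition. The next theorem shows that the loss persists.

**Assumption 5.** For some $0\le\gamma<\infty$, $\mathbb P(0<|\eta_0(X)|\le x)\le c_4x^\gamma$ for all $x>0$.

**Theorem 1.2.** *Under the conditions of Theorem 1.1, consider the regret on the subclass of $\mathcal P$ satisfying Assumption 5. The rate*
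$$r_n^{\,2(1+\gamma)/(4+\gamma)}$$
*is attained. It is the minimax rate if $\nu<\nu_*$ or $\gamma\le1$, provided that $c_4$ exceeds a constant depending on the other parameters. In a randomized trial, the same expression with $n^{-4\alpha\nu_*}$ in place of $r_n$ is attained.*

The two terms of $r_n$ are governed by different parts of the data.

**Theorem 1.3.** *Under the conditions of Theorem 1.1, fix $0<s\le1$. Suppose that all pairs $(x_i,a_i)$ are recorded, while each outcome is recorded with probability $n^{s-1}$, independently of everything else. Then the minimax rate of the prediction error on $\mathcal P$ is*
$$(n^{s})^{-4\alpha\nu_*}+(n^\alpha\log n)^{-4\nu}.$$

Thus the confounding term depends only on the number of images with a recorded treatment. For every $\nu>0$, polynomially many records without follow-up can substitute for randomization.

**Remark 1.** As in [8, 16], the class does not bound $\|\mu_0\|$. This matters: if $\|\mu_0\|$, $\|\beta_0\|$ and $\mathbb E\|X\|^2$ are uniformly bounded, the rate of a trial is always attained (Remark 2). Our upper bounds also cover main effects that are only mean-square limits of linear functionals, such as point impacts $X(t_0)$; compare [19].

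Small exponents arise naturally in this way. Take a stationary Gaussian image on the three-dimensional torus with Fourier variances of order $|j|^{-3-2H}$, $0<H\le1$, a Sobolev kernel, and $\theta=1/2$. With $\alpha$ given by the decay of the eigenvalues of $T_0$, a point impact has source exponent $\nu$ only if $4\alpha\nu<2H/3$, whereas $4\alpha\nu_*>2/3$.

**Earlier work.** The rate $n^{-4\alpha\nu_*}$ is the usual one in functional linear regression [5, 16], and part (ii) of Theorem 1.1 serves as the benchmark.

The closest result under confounding is due to Kim [13]. For bounded kernels, sub-Gaussian noise and an overlap condition similar to Assumption 2, he attains the rate of the contrast class up to logarithms when both outcome regressions belong to an RKHS. We use his scheme of undersmoothing in each arm and then smoothing the difference. Our results allow regressions outside the RKHS, locate the point at which the contrast rate is lost, and give the exact rate beyond it.

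For Hölder classes, Kennedy, Balakrishnan, Robins and Wasserman [12] found minimax rates under conditions on the estimation of the covariate distribution; see also [18]. That a rough unknown design can change such rates was anticipated in [21] and has been established in related problems [2, 11]. Those results concern predictors of fixed finite dimension. Here the unknown covariance operator plays the role of the design density.

Our bias correction belongs to the family of higher-order influence function estimators [6, 17, 21]. Kong and Valiant [15] combined polynomial approximation with U-statistics to estimate explained variance under an unknown covariance. Their error bound at degree $\ell$ contains a factor $\ell^{O(\ell)}$ and assumes independent components, and their lower bounds for bounded slopes take the dimension polynomially larger than $n$. The exact rate (3) needs degree of order $\log n$ at dimension of order $n$, in both directions. Proposition 3 gives a variance factor $C^\ell$ from fourth moments alone, and Proposition 4 gives the matching indistinguishability result.

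## 2. Preliminaries

Put $Z=L_K^{1/2}X$ and $z_i=L_K^{1/2}x_i$, so that $T_0=\mathbb E[Z\otimes Z]$. Let $\mathbb L$ be the closure in $L^2(\rho_X)$ of the functionals $\langle\beta,\cdot\rangle$. The inequalities for functionals in Assumptions 1 and 2 extend to $\mathbb L$. Define $J:L^2(\mathcal T)\to\mathbb L$ by $Jf=\langle f,Z\rangle$. For $a=\pm1$, let $\eta_a=\langle\mu_0+a\beta_0,\cdot\rangle$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

In Propositions 1–3 we use the noise only through
$$\mathbb E[\epsilon\mid X,A]=0,\qquad \big\|\mathbb E[\epsilon^2\mid X,A]\big\|_2\le\sigma^2,\tag{4}$$
where $\sigma\ge1$. The constants will not depend on $\sigma$.

For any slope $\beta$, the minimum of $\|\langle\beta,\cdot\rangle-Jf\|_\rho^2+\lambda\|f\|^2$ over $f$ equals $\lambda\|(T_1+\lambda)^{-1/2}L_C^{1/2}\beta\|^2$. Also $\|T_1\|=\|T_0\|\le(2c_3)^{2\alpha}$, since $\mathcal N(\|T_0\|)\ge1/2$. Assumption 3 therefore gives
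$$\min_f\{\|\eta_0-Jf\|_\rho^2+\lambda\|f\|^2\}\le C\lambda^{2\theta},\qquad \min_f\{\|\eta_a-Jf\|_\rho^2+\lambda\|f\|^2\}\le C\lambda^{2\nu}.\tag{5}$$

Both $u=Z$ and $u=\mathbf 1\{A=a\}Z$ satisfy $\mathbb E\langle f,u\rangle^4\le\bar c(\mathbb E\langle f,u\rangle^2)^2$ with $\bar c=c_2/\kappa^2$. Expanding in a basis and using the Cauchy–Schwarz inequality, we get for every bounded operator $P$
$$\mathbb E\|Pu\|^4\le\bar c\,(\mathbb E\|Pu\|^2)^2.\tag{6}$$
The next lemma is a regularized form of a standard lower bound for sample covariances; compare [14].

**Lemma 1.** *Let $u$ be one of these vectors, $T=\mathbb E[u\otimes u]$, and $\hat T$ the average of $m$ independent copies of $u\otimes u$. There is $c_*\in(0,1]$ such that, if $\mathcal N(\lambda)\le c_*m$, then $\hat T+\lambda\succeq\frac12(T+\lambda)$ with probability at least $1-e^{-c_*m}$.*

*Proof.* Let $\psi(x)=\min(x^2,4\bar c)$ and consider the $f$ with $\langle f,(T+\lambda)f\rangle\le1$. Since $x^2-\psi(x)\le x^4/(4\bar c)$, we have $\mathbb E\psi(\langle f,u\rangle)\ge\langle f,Tf\rangle-1/4$. Put
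$$\xi=\sup_f\Big\{\mathbb E\psi(\langle f,u\rangle)-\frac1m\sum_i\psi(\langle f,u_i\rangle)\Big\}.$$
Symmetrization and contraction [4], together with $T\preceq T_0$, give $\mathbb E\xi\le8(\bar c\,\mathcal N(\lambda)/m)^{1/2}$. For small $c_*$, the bounded differences inequality gives $\xi\le1/4$ with the stated probability. In that case $\hat T\succeq T-\frac12(T+\lambda)$. □

For $\ell\ge0$, define the polynomial $q_\ell(x)=1-\sum_{j=1}^\ell b_jx^j$ by
$$q_\ell(\sin^2\phi)=\frac{\sin((2\ell+1)\phi)}{(2\ell+1)\sin\phi}.$$
It is classical in accelerated iterative regularization [7, Chapter 6]. Up to sign, $(2\ell+1)x\,q_\ell(x^2)$ is the Chebyshev polynomial of degree $2\ell+1$, whose coefficients have absolute sum at most $(1+\sqrt2)^{2\ell+1}$. Hence
$$|q_\ell(x)|\le1,\quad xq_\ell(x)^2\le(2\ell+1)^{-2}\quad(0\le x\le1),\qquad \sum_j|b_j|\le6^\ell.\tag{7}$$

**The estimator.** Take four disjoint parts $I_1,\dots,I_4$ of the sample, each of size $m=\lfloor n/4\rfloor$. Set $\lambda_0=(2c_3/(c_*m))^{2\alpha}$, so that $\mathcal N(\lambda_0)\le c_*m/2$. Fix an arm $a$, and write $u_i=\mathbf 1\{a_i=a\}z_i$ and $\hat T^{(k)}=m^{-1}\sum_{i\in I_k}u_i\otimes u_i$. Define a pilot estimator and a preconditioner by
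$$\tilde f=(\hat T^{(1)}+\lambda_0)^{-1}\frac1m\sum_{i\in I_1}y_iu_i,\qquad Q=\tfrac12(\hat T^{(2)}+\lambda_0)^{-1}.$$
If $\ell\ge1$, take $\ell$ disjoint blocks of size $\lfloor m/\ell\rfloor$ in $I_3$. For $1\le j\le\ell$, let $V_j$ be the average of
$$Qu_{i_1}\,\langle u_{i_1},Qu_{i_2}\rangle\cdots\langle u_{i_{j-1}},Qu_{i_j}\rangle\,\big(y_{i_j}-\langle\tilde f,z_{i_j}\rangle\big)\tag{8}$$
over all ordered tuples $(i_1,\dots,i_j)$ with entries in $j$ different blocks. Put
$$\hat\eta_a=J\Big(\tilde f+\sum_{j=1}^\ell b_jV_j\Big),\qquad \tilde\eta=\tfrac12(\hat\eta_1-\hat\eta_{-1}).$$
Finally, apply (2) to $I_4$ with $\tilde\eta(x_i)$ in place of $a_iy_i$. This gives $\hat\eta=J\hat f$, where
$$\hat f=\Big(\frac1m\sum_{i\in I_4}z_i\otimes z_i+\lambda\Big)^{-1}\frac1m\sum_{i\in I_4}\tilde\eta(x_i)z_i.$$

All these vectors lie in the span of the $z_i$. The sums in (8) can be computed by color coding [1]. For each set of blocks and each index $i_1$, store the sum of the scalar factors in (8) over the tuples that start at $i_1$ and use exactly these blocks. Each entry follows from those for smaller sets in $O(n)$ operations. The total cost is $O(n^3+2^\ell n^2)$.

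Let $\Omega$ be the event that the conclusion of Lemma 1 holds at $\lambda_0$ for the following samples: the $u_i$ of both arms on $I_2$ and on every $I_1\setminus\{i\}$, and the $z_i$ on $I_4$. Then $\mathbb P(\Omega)\ge1-e^{-cn}$. Write $\mathbb E_\Omega$ for expectation conditional on $\Omega$. The four parts remain independent under this conditioning. Removing the conditioning on any part costs at most a factor 2 in an upper bound for a nonnegative variable.

Call a random element $w$ of $\mathbb L$ *$\mathcal S$-spread* if
$$\mathbb E_\Omega\langle w,g\rangle_\rho^2\le\mathcal S\|g\|_\rho^2\quad\text{for all }g\in\mathbb L,\qquad \mathbb E_\Omega\|w\|_\rho^2\le n\mathcal S.$$
A sum of $\mathcal S_j$-spread elements is $(\sum_j\mathcal S_j^{1/2})^2$-spread. Such an error may have a large norm, but the final smoothing removes most of it.

**Proposition 1.** *Let $\lambda\ge\lambda_0$. Suppose that $\tilde\eta-\eta_0=\Delta+w$, where $\Delta,w\in\mathbb L$ depend on the first three parts, $\mathbb E_\Omega\|\Delta\|_\rho^2\le\mathcal A$, and $w$ is $\mathcal S$-spread. Then*
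$$\mathbb E_\Omega\|\hat\eta-\eta_0\|_\rho^2\le C\big(\lambda^{2\theta}+\mathcal A+\mathcal S\mathcal N(\lambda)\big).$$

*Proof.* Let $f_\lambda$ attain the first minimum in (5), and put $g=\tilde\eta-Jf_\lambda$. The operator inequality for $I_4$ remains true at $\lambda\ge\lambda_0$. So on $\Omega$,
$$\|J(\hat f-f_\lambda)\|_\rho\le2\Big\|(T_0+\lambda)^{-1/2}\frac1m\sum_{i\in I_4}g(x_i)z_i\Big\|+2\sqrt\lambda\,\|f_\lambda\|.$$
Let $Pg=(T_0+\lambda)^{-1/2}\mathbb E[gZ]$. By (6), the expectation over $I_4$ of the square of the first norm on the right is at most
$$\|Pg\|^2+C\,\mathcal N(\lambda)\|g\|_4^2/m.\tag{9}$$
Since $PP^*=T_0(T_0+\lambda)^{-1}$, we have $\|P\|\le1$ and $\mathbb E_\Omega\|Pw\|^2\le\mathcal S\mathcal N(\lambda)$. Now insert $g=(\eta_0-Jf_\lambda)+\Delta+w$, and use $\|g\|_4\le C\|g\|_\rho$, $\mathcal N(\lambda)\le m$ and (5). □

## 3. Error analysis

Fix an arm $a$ and equip $\mathbb L$ with $\langle g,h\rangle_a=\mathbb E[\mathbf 1\{A=a\}g(X)h(X)]$. By Assumption 2 this inner product is equivalent to the original one, so it changes the definition of a spread element only by constants. Adjoints in this section refer to it. Thus $J^*J=T:=\mathbb E[u\otimes u]$.

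On $\Omega$ we have $Q\preceq(T+\lambda_0)^{-1}$. Therefore $B=JQJ^*$ satisfies $0\preceq B\preceq I$ and $\operatorname{Tr}B\le m$.

Let $\bar f$ be the pilot computed from the noiseless responses $\eta_a(x_i)$. Put
$$e=\eta_a-J\tilde f=e_0-w_0,\qquad e_0=\eta_a-J\bar f,\qquad w_0=J(\tilde f-\bar f).$$
The definition of $q_\ell$ gives
$$\hat\eta_a-\eta_a=-q_\ell(B)e_0+q_\ell(B)w_0+\sum_{j=1}^\ell b_j(JV_j-B^je).\tag{10}$$
We first bound the approximation error and the noise of the pilot.

**Proposition 2.** *For every $\ell\ge0$,*
$$\mathbb E_\Omega\|q_\ell(B)e_0\|_a^2\le C\big(n^\alpha(\ell+1)\big)^{-4\nu},$$
*and $q_\ell(B)w_0$ is $C\sigma^2/n$-spread. In particular, taking $\ell=0$, $\mathbb E_\Omega\|e\|_a^2\le C\sigma^2$.*

*Proof.* Let $\lambda_1=\lambda_0/(2\ell+1)^2$, and let $f_1$ attain the second minimum in (5) at $\lambda_1$. The vector $\bar f$ minimizes
$$F(f)=\frac1m\sum_{i\in I_1}\mathbf 1\{a_i=a\}(\eta_a-Jf)(x_i)^2+\lambda_0\|f\|^2,$$
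and $\mathbb EF(f_1)\le C(2\ell+1)^2\lambda_1^{2\nu}$. For $h=f_1-\bar f$, on $\Omega$,
$$\tfrac14\langle h,(T+\lambda_0)h\rangle\le\langle h,(\hat T^{(1)}+\lambda_0)h\rangle=F(f_1)-F(\bar f)\le F(f_1).$$
By (7), $\|q_\ell(B)JQ^{1/2}\|^2=\|Bq_\ell(B)^2\|\le(2\ell+1)^{-2}$. Hence
$$\|q_\ell(B)e_0\|_a\le\|\eta_a-Jf_1\|_a+(2\ell+1)^{-1}\langle h,Q^{-1}h\rangle^{1/2}.$$
The operator $Q^{-1}$ is independent of $h$ and has mean $2(T+\lambda_0)$. The mean square of the right side is therefore at most $C\lambda_1^{2\nu}$, which is the first claim.

For $i\in I_1$, let $R_i=(\hat T^{(1)}-u_i\otimes u_i/m+\lambda_0)^{-1}$ and $B_i=JR_iJ^*$. The event $\Omega_i=\{R_i\preceq4(T+\lambda_0)^{-1}\}$ contains $\Omega$ and is independent of observation $i$. On it, $\|B_i\|\le4$ and $\operatorname{Tr}B_i^2\le16m$. By the Sherman–Morrison formula, $(\hat T^{(1)}+\lambda_0)^{-1}u_i$ equals $R_iu_i$ times a number in $(0,1]$.

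The event $\Omega$ does not involve the outcomes, so cross terms between different errors $\epsilon_i$ vanish. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E_\Omega\langle w_0,g\rangle_a^2\le\frac2{m^2}\sum_{i\in I_1}\mathbb E\big[\mathbf 1_{\Omega_i}\epsilon_i^2(B_ig)(x_i)^2\big]\le\frac{C\sigma^2}{m^2}\sum_{i\in I_1}\mathbb E\big[\mathbf 1_{\Omega_i}\|B_ig\|_a^2\big].$$
This bound and its sum over an orthonormal basis show that $w_0$ is $C\sigma^2/n$-spread. So is $q_\ell(B)w_0$, because $q_\ell(B)$ is a contraction independent of $w_0$. □

We turn to the sample error of the correction. The difficulty is that $r$ observations shared by two tuples can be matched in $r!$ ways. We show that almost all of these matchings contribute very little.

**Proposition 3.** *Let $1\le j\le\ell$ and $2\ell\le m^{1/32}$. On $\Omega$, conditionally on $I_1$ and $I_2$, the mean of $JV_j$ is $B^je$, and for every $g\in\mathbb L$,*
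$$\operatorname{Var}\langle JV_j,g\rangle_a\le C^j(\sigma^2+\|e\|_a^2)\|Bg\|_a^2/m.\tag{11}$$

*Proof.* By independence, the mean is $JQ(TQ)^{j-1}J^*e=B^je$. The variance is bounded in four steps.

**Step 1.** *Two kernel estimates.* For independent observations $\xi,\xi'$ and $t\ge1$, let
$$k_t(\xi,\xi')=\langle u,Q_tu'\rangle,\qquad Q_t=Q(TQ)^{t-1}.$$
The operator $T^{1/2}Q_tT^{1/2}$ has the same nonzero eigenvalues as $B^t$. The fourth moment condition in $\xi'$, followed by (6) in $\xi$, gives
$$\|k_t\|_4\le(\bar c\operatorname{Tr}B^{2t})^{1/2}\le(\bar cm)^{1/2}.\tag{12}$$
By Hölder's inequality, $|\langle\mathbb E[\phi u],f\rangle|\le\bar c^{1/4}\|\phi\|_{4/3}\|T^{1/2}f\|$ for all $f$. Applying this in both variables gives
$$|\mathbb E[\phi(\xi)k_t(\xi,\xi')\psi(\xi')]|\le\bar c^{1/2}\|\phi\|_{4/3}\|\psi\|_{4/3}.\tag{13}$$

**Step 2.** *Reduction to two paths.* The variable $\langle JV_j,g\rangle_a$ is an average of terms $H(\mathbf i)$, obtained by pairing (8) with $J^*g$. Disjoint tuples give independent terms. For independent uniformly chosen tuples $\mathbf i,\mathbf i'$, the variance is therefore at most the average of
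$$\mathbf 1\{\mathbf i\cap\mathbf i'\ne\emptyset\}\,|\mathbb EH(\mathbf i)H(\mathbf i')|.$$

Suppose the tuples share $r\ge1$ indices. First integrate out the outcomes. If the last indices differ, each residual is replaced by $e$. If they coincide, each is replaced by $(e^2+\mathbb E[\epsilon^2\mid X,A])^{1/2}$. Next integrate out the observations that are not shared. Each tuple leaves a path through the $r$ shared indices, with the following factors:

- a kernel $k_t$ on each of its $r-1$ edges;
- at its first vertex, a function $\mathbf 1\{A=a\}B^tg$ with $t\ge1$, of $L^4$ norm at most $C\|Bg\|_a$;
- at its last vertex, either the replaced residual or a function $\mathbf 1\{A=a\}B^te$, of $L^4$ norm at most $C(\sigma+\|e\|_a)$.

Every shared observation occurs in exactly four factors. Let $\Lambda=C(\sigma^2+\|e\|_a^2)\|Bg\|_a^2$ bound the product of the norms of the four vertex factors.

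We use Finner's inequality [10]: if each of a family of independent variables occurs in at most four of the functions $F_i$, then $\mathbb E\prod_i|F_i|\le\prod_i\|F_i\|_4$. It also justifies the preceding integrations.

**Step 3.** *Unshared edges give a gain.* Let $d$ be the number of edges of the first path whose endpoints are not adjacent in the second. Among these we can choose a set $\mathcal M$ of at least $d/16$ edges, no two of which share a vertex or are joined by an edge of either path. Indeed, the endpoints of a chosen edge and their neighbors form at most 8 vertices, and these meet at most 16 edges of the first path.

Condition on the vertices not covered by $\mathcal M$. The expectation factorizes over the edges of $\mathcal M$. Apply (13) to each of them, with $\phi$ and $\psi$ the products of the three other factors at its endpoints. By Hölder's inequality, the $L^{4/3}$ norm of such a product is at most the product of the three $L^4$ norms in that variable.

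Now apply Finner's inequality to the remaining vertices. Every factor outside $\mathcal M$ contributes its full $L^4$ norm. An edge of $\mathcal M$ contributes $\bar c^{1/2}$ instead of the bound in (12). Thus
$$|\mathbb EH(\mathbf i)H(\mathbf i')|\le\Lambda(\bar cm)^{r-1}m^{-d/32}.\tag{14}$$

**Step 4.** *Counting.* An overlap pattern consists of $r$ positions in each tuple and a bijection between them. Since $\ell(\ell-1)\cdots(\ell-r+1)\ge(\ell/3)^r$, a given pattern has probability at most
$$\big(\ell(\ell-1)\cdots(\ell-r+1)\lfloor m/\ell\rfloor^r\big)^{-1}\le(6/m)^r.$$
A bijection with a given $d$ is obtained by cutting the first path at $d$ edges, then ordering and orienting the $d+1$ pieces. There are at most $\binom{r-1}{d}2^{d+1}(d+1)!$ of them. As $(d+1)!\le r^d$, the sum of $m^{-d/32}$ over all bijections is at most
$$2(1+2rm^{-1/32})^{r-1}\le2^r.$$
By (14), the variance is at most
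$$\Lambda\sum_{r=1}^j\binom jr^2(12/m)^r(\bar cm)^{r-1}\le(48\bar c)^j\Lambda/m.\qquad\square$$

**Proof of the upper bounds in Theorems 1.1–1.3.** By (11), Proposition 2 and $\operatorname{Tr}B^2\le m$, the element $JV_j-B^je$ is $C^j\sigma^2/n$-spread. Combining (7), (10) and Propositions 1 and 2, we obtain a constant $C_1\ge2$ such that
$$\mathbb E_\Omega\|\hat\eta-\eta_0\|_\rho^2\le C\Big\{\lambda^{2\theta}+\big(n^\alpha(\ell+1)\big)^{-4\nu}+C_1^\ell\,\frac{\sigma^2\mathcal N(\lambda)}n\Big\}.\tag{15}$$

In Theorem 1.3, replace each missing outcome by zero and multiply each recorded outcome by $n^{1-s}$. Model (1) still holds, and (4) holds with $\sigma^2=Cn^{1-s}$ because $\|Y\|_4\le C$. Take $\lambda=n^{-2\alpha s/(4\alpha\theta+1)}$, which exceeds $\lambda_0$. Both $\lambda^{2\theta}$ and $\sigma^2\mathcal N(\lambda)/n$ are then at most $Cn^{-4\alpha s\nu_*}$.

If $\nu\ge s\nu_*$, take $\ell=0$. Otherwise take the largest $\ell$ with $C_1^\ell\le n^{2\alpha(s\nu_*-\nu)}$. Then $\ell\asymp\log n$, $2^\ell\le n$, and the middle term of (15) dominates. In both cases Markov's inequality shows that the rate of Theorem 1.3 is attained. The case $s=1$ gives the upper bounds in Theorem 1.1(i) and (iii).

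In a randomized trial, repeat the proof of Proposition 1 on the whole sample with $g=AY-Jf_\lambda$. Here $\mathbb E[g\mid X]=\eta_0-Jf_\lambda$ and $\|g\|_4\le C$. So (9) gives the bound $C(\lambda^{2\theta}+\mathcal N(\lambda)/n)$ for (2), which proves the upper bound in (ii).

For the regret we use the comparison argument of [3]. A wrong sign implies $|\eta_0|\le|\hat\eta-\eta_0|$. Hence, for every $x>0$,
$$\mathcal R(\operatorname{sign}\hat\eta)\le2c_4x^{1+\gamma}+2x^{-3}\|\hat\eta-\eta_0\|_4^4\le2c_4x^{1+\gamma}+2c_2x^{-3}\|\hat\eta-\eta_0\|_\rho^4.$$
The choice $x=\|\hat\eta-\eta_0\|_\rho^{4/(4+\gamma)}$ gives the upper bounds in Theorem 1.2. □

**Remark 2.** Suppose that $\|\mu_0\|$, $\|\beta_0\|$ and $\mathbb E\|X\|^2$ are bounded. Construct $\tilde\eta$ from $x_i$ instead of $z_i$, with $\ell=0$. Proposition 2 then applies with $\alpha=\nu=1/2$, so $\mathcal A,\mathcal S\le C/n$. Proposition 1 gives the rate $n^{-4\alpha\nu_*}$. This is the functional counterpart of the result of [13].

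## 4. Lower bounds

We hide a short chain of confounders among many noise coordinates by a random rotation. The treatment is attached to one point of the chain and the outcome to another. The sign of the confounding can be found only by following the chain between these points, and we show that a distance of order $\log n$ makes this impossible. Auxiliary notation in this section is independent of Section 3.

Let $N=n+1$, $k=2000N$ and $h=k/2-N-1$. Let $\mathbf G$ be an $N\times k$ standard Gaussian matrix and $\mathsf W$ the Wishart law of $\mathbf G\mathbf G^{\top}$. Let $\mathbb D$ be the set of complex symmetric $N\times N$ matrices of operator norm less than one. Let $\pi$ be the probability measure on $\mathbb D$ with density proportional to $\det(I-M^*M)^h$. Put $M(\Theta)=2\Theta(I+2\Theta)^{-1}$.

The isometry below is a form of the classical Laplace transform description of weighted Bergman spaces [9, Chapter XIII]. We include a proof.

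**Lemma 2.** *Let $\Phi$ be a uniform limit on $\mathbb D$ of polynomials in the entries of $M$. There is $g\in L^2(\mathsf W)$ such that, for all real $\Theta\succeq0$,*
$$\int e^{-\operatorname{Tr}\Theta S}g(S)\,d\mathsf W(S)=\Phi(M(\Theta))\det(I+2\Theta)^{-k/2},\tag{16}$$
*and $\int|g|^2d\mathsf W=\int|\Phi|^2d\pi$. Moreover, $\pi(\|M\|>1/4)\le e^{-9N}$.*

*Proof.* The Laplace transform of $\mathsf W$ is $\det(I+2\Theta)^{-k/2}$, and $(I+2\Theta)^{-1}=I-M(\Theta)$. By differentiation, each polynomial $g$ of degree at most $j$ satisfies (16) with a polynomial $\Phi$ of degree at most $j$. The linear map $g\mapsto\Phi$ is injective, hence bijective on these polynomials. For such pairs, (16) extends analytically to complex symmetric $\Theta$ with $\operatorname{Re}\Theta\succ-I/2$.

The density of $\mathsf W$ is $p(S)\propto(\det S)^{(k-N-1)/2}e^{-\operatorname{Tr}S/2}$. The multivariate gamma integral gives
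$$\frac1{p(S)}\propto\int_{V\succ0}e^{-2\operatorname{Tr}S(V-I/4)}(\det V)^h\,dV.$$
Insert this in $\int|g|^2p=\int|gp|^2/p$ and apply Plancherel's theorem in $S$. With $\Theta=V-I/4+iV'$ and $V'$ real symmetric,
$$\int|g|^2d\mathsf W\propto\int_{V\succ0}\int|\Phi(M(\Theta))|^2\,|\det(I+2\Theta)|^{-k}(\det V)^h\,dV'\,dV.$$
We have
$$I-M^*M=4(I+2\Theta^*)^{-1}V(I+2\Theta)^{-1},$$
so $\Theta\mapsto M$ maps $\{V\succ0\}$ bijectively onto $\mathbb D$. Its real Jacobian is proportional to $|\det(I+2\Theta)|^{-2N-2}$. Since $k=2h+2N+2$, the last integral is proportional to $\int|\Phi|^2d\pi$. Taking $g=\Phi=1$ shows that the overall constant is one. Passing to limits proves the first claim.

For the tail bound, note that $-\log\det(I-M^*M)=\sum_{j\ge1}\operatorname{Tr}(M^*M)^j/j$, and each term is convex. So the density of $\pi$ is $e^{-h\|M\|_{HS}^2}$ times an even log-concave function. Completing the square and applying Anderson's inequality gives $\int e^{t\operatorname{Re}x^\top Mx}d\pi\le e^{t^2/(4h)}$ for every unit $x\in\mathbb C^N$. Hence $\pi(\operatorname{Re}x^\top Mx>1/8)\le e^{-h/64}$.

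For complex symmetric matrices, $\|M\|=\max_{|x|=1}\operatorname{Re}x^\top Mx$. This is at most twice the maximum over a $1/4$-net of the sphere, which can be chosen with at most $81^N$ points. Thus $\pi(\|M\|>1/4)\le81^Ne^{-h/64}\le e^{-9N}$. □

Let $\ell=\lceil\log_2N\rceil$. Let $D$ be the tridiagonal matrix of size $3\ell-1$ with diagonal entries $1/2$ and off-diagonal entries $-1/4$. Its eigenvalues are
$$\sigma_j=\sin^2\frac{\pi j}{6\ell}\in\Big[\frac1{9\ell^2},1\Big],$$
and $(D^{-1})_{ij}=4i(3\ell-j)/(3\ell)$ for $i\le j$. Let $v_1$ and $v_2$ be $\sqrt{3/(8\ell)}$ times the coordinate vectors with indices $\ell$ and $2\ell$. Then
$$v_1^\top D^{-1}v_1=v_2^\top D^{-1}v_2=1,\qquad v_1^\top D^{-1}v_2=\tfrac12,\qquad v_1^\top D^jv_2=0\quad(0\le j<\ell).\tag{17}$$
In particular, $v_iv_i^\top\preceq D$.

**Proposition 4.** *Let $w_1,w_2\in\mathbb R^N$ satisfy $|w_1||w_2|\le2N$. For $\tau=\pm1$, put*
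$$\mathbf U_\tau=w_1v_1^\top+\tau w_2v_2^\top+\mathbf G_0D^{1/2},$$
*where $\mathbf G_0$ is a standard Gaussian matrix. Let $O$ be a Haar orthogonal matrix of size $3\ell-1+k$, with $\mathbf G_0,\mathbf G,O$ independent. Then the laws of $[\mathbf U_\tau,\mathbf G]O^\top$, $\tau=\pm1$, are within total variation distance $2/N$.*

*Proof.* Each rotated matrix can be generated from its Gram matrix by the same Markov kernel. It therefore suffices to compare the laws $P_\tau$ of $\mathbf U_\tau\mathbf U_\tau^\top+\mathbf G\mathbf G^\top$.

For $x\sim N(\mu,\sigma I)$,
$$\mathbb Ee^{-x^\top\Theta x}=\det(I+2\sigma\Theta)^{-1/2}\exp\{-\mu^\top\Theta(I+2\sigma\Theta)^{-1}\mu\}.$$
Apply this to the columns of $\mathbf U_\tau$ in an eigenbasis of $D$, and let $v_{ij}$ be the coordinates of $v_i$ in that basis. The ratio of the Laplace transforms of $P_1$ and $P_{-1}$ is $e^{\phi(M(\Theta))}$, where
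$$\begin{aligned}\phi(M)&=-2\sum_jv_{1j}v_{2j}\,w_1^\top M\big(I-(1-\sigma_j)M\big)^{-1}w_2\\&=-2\sum_{t\ge0}\big(v_1^\top(I-D)^tv_2\big)\,w_1^\top M^{t+1}w_2.\end{aligned}$$
The series converges uniformly on $\mathbb D$. The first expression and (17) give
$$|\phi|\le4N\sum_j|v_{1j}v_{2j}|/\sigma_j\le4N\quad\text{on }\mathbb D.$$
In the second expression, all terms with $t<\ell$ vanish. The Schwarz lemma, applied on complex lines through the origin, yields $|\phi(M)|\le4N\|M\|^{\ell+1}$. In particular $|\phi(M)|\le1/N$ when $\|M\|\le1/4$.

Let $g$ correspond to $\Phi=e^\phi-1$ in Lemma 2. Then
$$\int|g|^2d\mathsf W\le4/N^2+e^{8N}e^{-9N}.$$
By uniqueness of Laplace transforms, $P_1-P_{-1}$ is the convolution of $g\mathsf W$ with the law of $\mathbf U_{-1}\mathbf U_{-1}^\top$. Convolution with a probability measure does not increase total variation. The distance is therefore at most $\frac12\int|g|\,d\mathsf W\le2/N$. □

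We now construct the distributions. In both constructions below, $Z$ has finitely many coordinates. We place them on orthonormal eigenfunctions of $L_K$ with positive eigenvalues and set $X=L_K^{-1/2}Z$. Two facts will be used.

(a) If $\lambda_j$ are the eigenvalues of $T_0$, then $\mathcal N(\lambda)\le\lambda^{-1/(2\alpha)}\sum_j\lambda_j^{1/(2\alpha)}$, since $\alpha\ge1/2$.

(b) Suppose $f$ lies in a spectral subspace of $T_0$ with eigenvalues at least $x>0$. Then $\beta=L_K^{1/2}f$ satisfies $L_C^{1/2}\beta=T_1^\nu g$ with $\|g\|\le x^{-\nu}\|Jf\|_\rho$, and likewise for $\theta$. This follows from the singular value decomposition of $L_C^{1/2}L_K^{1/2}$.

Given $\delta_n\in(0,1]$, put
$$t=\delta_n^{4/(4+\gamma)},\qquad p=t^\gamma/2,$$
so that $tp^{1/4}\le\delta_n$. Let $\chi$ be Bernoulli with mean $p$. Set $\varrho=p^{-1/4}$ if $\chi=1$ and $\varrho=1$ otherwise, so that $1\le\mathbb E\varrho^2\le2$. The patients with $\chi=1$ will be those with a small contrast. We first choose a small constant $h_0>0$ and then a small constant $h_1>0$, both independent of $n$ and $c_4$.

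**Proposition 5.** *Under the conditions of Theorem 1.1, and for $c_4$ large enough, $(n^\alpha\log n)^{-8\nu(1+\gamma)/(4+\gamma)}$ is a lower bound for the regret under Assumptions 1–5. Under Assumptions 1–4 and pointwise positivity, $(n^\alpha\log n)^{-2\nu}(\log n)^{-1/2}$ is a lower bound for the regret.*

*Proof.* Take $\delta_n=(n^\alpha\ell)^{-2\nu}$ and $\zeta=1-2\kappa$.

**Step 1.** *The model.* Fix $\tau=\pm1$ and an orthogonal matrix $O$. Let $S_0,S,A'$ be fair signs. Let $W\in\mathbb R$, $G_0\in\mathbb R^{3\ell-1}$ and $G\in\mathbb R^k$ be standard Gaussian, and let $\epsilon''\sim N(0,(1-\sqrt p)/(1+t^2))$. All these variables and $\chi$ are independent. Define
$$U=\zeta A'v_1+\tau tWv_2+D^{1/2}G_0,\qquad A=SA',$$
$$Z=h_0\big((1-\chi)S_0,\ \varrho S,\ n^{-\alpha}\varrho\,O(U,G)\big),$$
$$Y=h_1\big\{(1-\chi)(S_0A+\epsilon'')+p^{1/4}\varrho W\big\}.$$
With $t'=t/(1+t^2)$, Gaussian conditioning and (17) give
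$$W=\tau t'\big(v_2^\top D^{-1}U-\zeta A'/2\big)+\epsilon',$$
where $\epsilon'\sim N(0,1/(1+t^2))$ is independent of $(U,A')$. Since $A'=AS$, model (1) holds with
$$\langle\mu_0,X\rangle=h_1\tau t'p^{1/4}\varrho\,v_2^\top D^{-1}U,\qquad \eta_0(X)=h_1\big\{(1-\chi)S_0-\tfrac12\tau\zeta t'p^{1/4}\varrho S\big\}.\tag{18}$$
Both are linear in $Z$. The noise is $N(0,h_1^2/(1+t^2))$ and independent of $(X,A)$, so $\mathbb E\epsilon^4\le c_1$ for small $h_1$.

**Step 2.** *The assumptions.* Every linear function of $Z$ has the form
$$g=f_0(1-\chi)S_0+\varrho(f_1S+f_2A'+\Gamma),$$
where $\Gamma$ is centered Gaussian and independent of $(\chi,S_0,S,A')$. Since $v_1v_1^\top\preceq D$, we have $\mathbb E\Gamma^2\ge f_2^2/\zeta^2$. Let $v=f_1^2+f_2^2+\mathbb E\Gamma^2$. A weighted sum of independent signs and Gaussians has kurtosis at most 3. Hence
$$\mathbb Eg^4\le3(1-p)(f_0^2+v)^2+3v^2\le9(\mathbb Eg^2)^2,$$
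because $\mathbb Eg^2\ge\max\{(1-p)(f_0^2+v),v\}$ and $p\le1/2$. Also
$$|\mathbb E[Ag^2]|=2|f_1f_2|\,\mathbb E\varrho^2\le\zeta\,\mathbb Eg^2.$$
Since $\mathbf 1\{A=a\}=(1+aA)/2$ and $(1-\zeta)/2=\kappa$, Assumptions 1 and 2 hold.

The operator $T_0$ is block diagonal. Its first two diagonal entries lie in $[h_0^2/2,2h_0^2]$. Since $D\preceq\mathbb EUU^\top\preceq3D$, the remaining block has $O(n)$ eigenvalues, all in
$$\big[h_0^2n^{-2\alpha}/(9\ell^2),\ 6h_0^2n^{-2\alpha}\big].$$
By (a), Assumption 4 holds for small $h_0$. The contrast depends on the first two coordinates and has $L^2$ norm at most $2h_1$. The main effect depends on the last block and has $L^2$ norm at most $\sqrt6\,h_1\delta_n$. By (b) and the choice of $\delta_n$, Assumption 3 holds for small $h_1$.

By (18), $|\eta_0|\ge h_1\zeta t/4$ when $\chi=1$, and $|\eta_0|\ge3h_1/4$ when $\chi=0$. As $p\le t^\gamma$, Assumption 5 holds if $c_4\ge(4/(h_1\zeta))^\gamma$.

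**Step 3.** *Testing the sign.* Draw $\tau$ uniformly and $O$ from Haar measure. Add to the sample an $N$th patient, drawn conditionally on $\chi=1$. Condition on all the variables $(S_0,S,A',W,\chi,\epsilon'')$ of the $N$ patients, whose law does not depend on $\tau$. The data are then a fixed function of the rotated matrix in Proposition 4, with $w_1=\zeta(A_i')_i$ and $w_2=t(W_i)_i$. The condition $|w_1||w_2|\le2N$ holds with probability tending to one. So the laws of the data under $\tau=\pm1$ are at total variation distance $o(1)$.

For a rule $f$, let $\operatorname{err}(f)=\mathbb P(f(X)\ne-\tau S\mid\chi=1)$. For any estimated rule $\hat f$, the statistic $-S_N\hat f(X_N)$ is a test of $\tau$. Thus $\operatorname{err}(\hat f)$ has average at least $1/2-o(1)$. For some $(\tau,O)$ it is at least $1/8$ with probability at least $3/8-o(1)$. By (18),
$$\mathcal R(\hat f)\ge2p\cdot\frac{h_1\zeta t}4\operatorname{err}(\hat f)=\frac{h_1\zeta}4\,\delta_n^{4(1+\gamma)/(4+\gamma)}\operatorname{err}(\hat f).\tag{19}$$
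This proves the first claim.

**Step 4.** *Pointwise positivity.* Take $\gamma=0$ and replace $\zeta$ by $c/\sqrt{\log n}$. The log odds of $A=1$ given $X$ equal $2\zeta S\,v_1^\top\Sigma^{-1}U$, where $\Sigma=D+t^2v_2v_2^\top$. Given $A'$, the variable $v_1^\top\Sigma^{-1}U$ is Gaussian with absolute mean and variance at most one. So, for small $c$, the propensity lies in $[\kappa,1-\kappa]$ outside a set of probability at most $2n^{-2}$.

Clip the propensity to this interval, keeping the law of $X$ and the conditional law of $Y$ given $(X,A)$. The new distribution lies in $\mathcal P$ and satisfies pointwise positivity. The regret of each rule is unchanged, and the law of the sample changes by at most $2/n$ in total variation. Step 3 and (19) give the second claim. □

The other term of the rate comes from a standard Fano argument.

**Proposition 6.** *Under the conditions of Theorem 1.1, let $\gamma\le1$, let $c_4$ be large enough, and let outcomes be recorded as in Theorem 1.3. Then $n^{-8\alpha s\nu_*(1+\gamma)/(4+\gamma)}$ is a lower bound for the regret over randomized trials satisfying Assumptions 1–5.*

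*Proof.* Take $d=\lceil n^{s/(4\alpha\theta+1)}\rceil$ and $\delta_n=d^{-2\alpha\theta}$. By the Varshamov–Gilbert lemma [22], there are at least $e^{d/8}$ unit vectors $\omega\in\mathbb R^d$ with pairwise inner products at most $1/2$. With $G\sim N(0,I_d)$, put
$$Z=h_0\big((1-\chi)S_0,\ d^{-\alpha}\varrho G\big),\qquad \eta_\omega=h_1\big\{(1-\chi)S_0+tp^{1/4}\varrho\,\omega^\top G/10\big\}.$$
Let $A$ be an independent fair sign, $\mu_0=0$ and $\epsilon\sim N(0,h_1^2)$. Assumptions 1–4 follow as in Step 2 above.

For Assumption 5, the event $\chi=1$ contributes at most $p\min\{1,10x/(h_1t)\}\le(10x/h_1)^\gamma$. Given $\chi=0$, the density of $\eta_\omega/h_1$ on $[-1/2,1/2]$ is at most one. That event therefore contributes at most $\min\{1,2x/h_1\}\le(2x/h_1)^\gamma$.

For $\omega\ne\omega'$, the two regrets of any rule add up to at least
$$\mathbb E\big[\chi(|\eta_\omega|+|\eta_{\omega'}|-|\eta_\omega+\eta_{\omega'}|)\big]\ge\frac{h_1pt}{10}\sqrt{2/\pi}\,(2-\sqrt3).$$
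So a rule has regret below $ct^{1+\gamma}$ for at most one $\omega$. The Kullback–Leibler divergence between any two laws of the data is at most $n^s\delta_n^2/25\le d/25$. By Fano's inequality, every test of $\omega$ errs with average probability at least $1-(d/25+\log2)/(d/8)\ge1/2$. This proves the claim. □

**Proof of the lower bounds in Theorems 1.1–1.3.** If $\nu<\nu_*$, the second term of $r_n$ dominates, and Proposition 5 gives the lower bound in Theorem 1.2. If $\nu\ge\nu_*$ and $\gamma\le1$, the first term dominates, and Proposition 6 applies with $s=1$.

For every measurable $\eta$, we have $\mathcal R(\operatorname{sign}\eta)\le2\|\eta-\eta_0\|_\rho$. Squaring the bounds of Propositions 5 and 6 at $\gamma=0$ therefore gives all the lower bounds in Theorem 1.1. Deleting outcomes cannot help an estimator, so the bound of Proposition 5 remains valid in Theorem 1.3. Proposition 6 supplies the other term. □

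## 5. Discussions

In the functional linear model, the value of randomization is decided by comparing the source exponent of the main effect with $\nu_*$. Below the threshold, the rate has a simple reading. Ridge regression can adjust for directions whose eigenvalues are at least of order $n^{-2\alpha}$. A polynomial correction of degree proportional to $\log n$ reaches eigenvalues smaller by a factor $\log^2n$, and in the worst case no estimator reaches further.

The results have several limits. Under pointwise positivity, a factor $\log n$ separates our bounds on the confounding term. For $\nu\ge\nu_*$ and $\gamma>1$, we give only an upper bound on the regret. The tuning uses the parameters of the class, and we do not prove adaptation. The logarithmic gain is asymptotic and our constants are large, although the simple estimator with $\ell=0$ is already optimal up to a factor $(\log n)^{4\nu}$. Finally, the lower bound uses a covariance with unknown eigenfunctions. Structural knowledge, such as stationarity of the images or smoothness of the propensity score, may permit faster rates.
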